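# Variational–Hemivariational Inequalities without Reflexivity: An Exact Criterion for Each Banach Space and Each Modulus of Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study elliptic variational–hemivariational inequalities in a real Banach space $X$ which need not be reflexive. The data satisfy convexity and semicontinuity assumptions, and they are uniformly monotone, with a modulus $\omega$, on a convex set of constraints. For every pair $(X,\omega)$ we give a necessary and sufficient condition for all such inequalities to be solvable. It excludes one explicit estimate for bounded sequences without weakly convergent subsequences. Under this condition we prove existence, uniqueness and continuous dependence. For bounded constraints, existence persists in the limit case where the lower order terms use up all the monotonicity of the operator. If the condition fails, an explicit operator gives an inequality without solutions. Every modulus is allowed in weakly sequentially complete spaces such as $L^1$ and $BV$. In the James space $J_p$, $1<p<\infty$, the modulus $t^q$ is allowed exactly when $q<\max\{3,2p/(p-1)\}$. Sofonea's existence and uniqueness theorems in Hilbert spaces follow as special cases.

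**Keywords:** variational–hemivariational inequality; uniformly monotone operator; nonreflexive Banach space; weak compactness; Ramsey's theorem; James space

**MSC:** 47J20; 47H05; 49J40; 46B20

## 1. Introduction

Many boundary value problems in Mechanics involve both a convex nonsmooth term, such as a friction law, and a nonconvex one, such as a softening law. Their weak formulations are variational–hemivariational inequalities [1,2]. The problem studied here is to find $u$ such that

$$u\in K,\quad \langle Au,v-u\rangle+\varphi(u,v)-\varphi(u,u)+j^0(u,u;v-u)\ge\langle f,v-u\rangle\quad\forall\,v\in K.\tag{1}$$

In (1), $K$ is a convex subset of a real Banach space $X$, $A:K\to X^*$ and $f\in X^*$. The function $\varphi$ is convex in its second argument, and $j^0$ is the Clarke derivative of $j$ in its second argument.

Sofonea [3] studied (1) in a Hilbert space, for closed $K$ and a demicontinuous operator which is strongly monotone with constant $m_A$. The functions $\varphi$ and $j$ enter his result through three constants, whose sum we call $\alpha$. He proved existence for bounded $K$ when $m_A=\alpha$, and unique solvability when $m_A>\alpha$ [3, Theorems 4–6]. He also treated a history-dependent problem and asked for an extension to reflexive Banach spaces.

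Much is known in the reflexive setting. Unique solvability under a strict smallness condition was proved in [4] and, through equilibrium problems, by Gwinner (see [6] and the statement in [7, Theorem 2.7]). Han and Nashed [5] allowed strong monotonicity of a general order. The limit case can be reached by the theory of monotone equilibrium problems [8], and the fixed point theorem used in [3] has recently been announced for all reflexive spaces [9]. To our knowledge, the published existence results for (1) rely on reflexivity or on a weak compactness hypothesis.

In this paper we determine exactly when such a hypothesis can be dropped. We replace $m_At^2$ by an arbitrary modulus $\omega(t)$. The pair $(X,\omega)$ is called *admissible* if there is no bounded sequence $(z_n)\subset X$ without weakly convergent subsequences which satisfies, for some constant $C$,

$$\omega\Big(\Big\|\sum_n a_nz_n\Big\|\Big)\le C\sum_n\Big(|a_n|\,(a_1+\dots+a_n)^2+a_n^2\Big)\tag{2}$$

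for all finitely supported $(a_n)$ with $\sum a_n=0$ and $\sum|a_n|\le1$. Our main result, Theorem 3, states that, under the convexity and semicontinuity assumptions of Section 4, both parts of Sofonea's theorem hold in $X$ with the modulus $\omega$ if and only if $(X,\omega)$ is admissible.

The criterion can be evaluated. For $\omega(t)=t^q$ with $q>3$, it says that no bounded sequence without weakly convergent subsequences has alternating sums of $2N$ terms bounded by $CN^{1-2/q}$. Thus the range of exponents depends on the space: every $q$ is allowed in $L^1$, exactly $q<4$ in the classical James space, and each number in $[3,\infty)$ is the threshold of some $J_p$.

Several ideas come from earlier work. A bounded uniformly convex function forces its closed bounded convex domain to be weakly compact, whatever its modulus [10]. Our operators have no potential, and this is why the modulus and the space interact. We use James's triangular systems [11] in the form of wide-(s) sequences [12], the spreading models and block averaging of Brunel and Sucheston [13,14], and interlaced index sets as in Kalton [15]. For Lipschitz solution maps on simplices of $\ell^1$, a related obstacle is the soft-max lower bound of [16, Theorem 4.4]. Our counterexample is a nonlinear relative of Gossez's operator [17].

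Section 2 collects notation and auxiliary facts. Section 3 derives weak compactness from uniform monotonicity, and Section 4 contains the main theorem. The criterion is evaluated in Section 5. Section 6 returns to the assumptions of [3], and Section 7 lists some open questions.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with norm $\|\cdot\|$ and duality pairing $\langle\cdot,\cdot\rangle$. For a locally Lipschitz function $g$ on $X$, the Clarke derivative $g^0(u;v)$ is sublinear and continuous in $v$ and upper semicontinuous in $u$ [18, Proposition 2.1.1]. A *modulus* is a continuous, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

**Definition 1.** Let $K\subset X$ be nonempty and convex.

(a) An operator $A:K\to X^*$ is *$\omega$-monotone* if $\langle Au-Av,u-v\rangle\ge\omega(\|u-v\|)$ for all $u,v\in K$.

(b) A *bifunction on $K$* is a function $F:K\times K\to\mathbb R$ such that, for every $u\in K$, $F(u,u)=0$ and $F(u,\cdot)$, extended by $+\infty$ outside $K$, is convex and lower semicontinuous on $X$.

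(c) A bifunction is *monotone* if $F(u,v)+F(v,u)\le0$ on $K\times K$, and *$\omega$-monotone* if $F(u,v)+F(v,u)\le-\omega(\|u-v\|)$ on $K\times K$.

These properties are preserved by subtracting $\langle g,v-u\rangle$, $g\in X^*$, from $F(u,v)$, and by restriction to closed convex subsets of $K$. Each $F(u,\cdot)$ has a continuous affine minorant, so it is bounded below on bounded sets. Convexity also gives

$$F(w,v)\ge-F(w,u)\qquad\text{if } w=\tfrac12(u+v).\tag{3}$$

The following lemma is classical.

**Lemma 1.** *Let $F$ be a monotone bifunction on $K$ and let $v_1,\dots,v_m\in K$. Then some $u\in\operatorname{conv}\{v_1,\dots,v_m\}$ satisfies $F(v_i,u)\le0$ for all $i$. Consequently, each nonempty compact convex set $\Delta\subset K$ contains a point $u$ with $F(v,u)\le0$ for all $v\in\Delta$.*

**Proof.** The matrix $P=(F(v_i,v_k))_{i,k}$ satisfies $\mu^TP\mu\le0$ for all probability vectors $\mu$. By the minimax theorem, there is a probability vector $\nu$ such that all entries of $P\nu$ are nonpositive. Take $u=\sum\nu_kv_k$. The second assertion follows by compactness. □

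For a summable real sequence $a=(a_n)_{n\ge1}$ we denote by $|a|_1$ and $|a|_2$ its $\ell^1$ and $\ell^2$ norms, and we set

$$h_n=h_n(a)=a_1+\dots+a_n,\quad h_0=0,\qquad W(a)=\sum_n|a_n|h_n^2,\qquad Q(a)=W(a)+|a|_2^2 .$$

Inserting or deleting zero entries changes neither $W$ nor $Q$. Vectors of $\mathbb R^r$ are viewed as finitely supported sequences. We write $\Sigma$ for the set of finitely supported $a$ with $\sum a_n=0$ and $|a|_1\le1$.

For $a\in\Sigma$, let $H_a:\mathbb R\to\mathbb R$ be the continuous function which vanishes outside $[0,|a|_1]$, equals $h_n$ at $|a_1|+\dots+|a_n|$, and is affine between these points. Its slope is $\pm1$ on $[0,|a|_1]$.

**Lemma 2.** *For $a\in\Sigma$ we have $\max_n|h_n|^3\le3W(a)$ and $\int H_a^2\le2W(a)$.*

**Proof.** On the $n$th segment, $|H_a|$ increases only on a final portion, where $|H_a|\le|h_n|$. Hence the total increase of $|H_a|^3$ is at most $3W(a)$. Its total variation is twice its total increase and equals $3\int H_a^2$. □

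**Definition 2.** Let $(z_n)_{n\ge1}\subset X$ be bounded.

(a) It is *escaping* if it has no weakly convergent subsequence.

(b) It is *summing* if there are $\theta>0$ and $t_k\in X^*$, $k\ge0$, such that $\|t_k\|\le1/\theta$, $\langle t_k,z_n\rangle=1$ for $n>k$, and $\langle t_k,z_n\rangle=0$ for $n\le k$.

(c) It is an *$\omega$-obstruction* if it is escaping and there is $C>0$ such that $\omega(\|\sum a_nz_n\|)\le C\,Q(a)$ for all $a\in\Sigma$.

The pair $(X,\omega)$ is *admissible* if $X$ contains no $\omega$-obstruction.

Subsequences of $\omega$-obstructions are $\omega$-obstructions. Positive multiples, subsequences and averages over successive blocks of a summing sequence are summing. A summing sequence satisfies

$$\Big\|\sum a_nz_n\Big\|\ge\theta\max_n|h_n(a)|\quad\text{for finitely supported $a$ with }\sum a_n=0.\tag{4}$$

We include a proof of the next known fact [11,12].

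**Lemma 3.** *Every escaping sequence has a summing subsequence. Every summing sequence is escaping, and $\langle t_k,x\rangle\to0$ for all $x$ in its closed linear span.*

**Proof.** An escaping sequence has a weak\* cluster point $z^{**}\in X^{**}$ with $d=\operatorname{dist}(z^{**},X)>0$. On the annihilator of a finite-dimensional subspace of $X$, the norm of $z^{**}$ is at least $d$. We can therefore choose, alternately, functionals $s_k$ ($k\ge0$) and terms $w_n$ ($n\ge1$) of a subsequence so that $\|s_k\|\le2/d$, $\langle z^{**},s_k\rangle=1$, and

$$\langle s_k,w_n\rangle=0\ \ (n\le k),\qquad|\langle s_k,w_n\rangle-1|\le2^{-n-2}\ \ (n>k).$$

For finitely supported $a$, let $\tau=\max_{k\ge0}|\sum_{n>k}a_n|$. Then $|a_n|\le2\tau$, so $\langle s_k,\sum a_nw_n\rangle$ differs from $\sum_{n>k}a_n$ by at most $\tau/2$. Thus $\tau\le(4/d)\|\sum a_nw_n\|$, and the Hahn–Banach theorem provides the $t_k$.

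For a summing sequence, $\langle t_k,x\rangle\to0$ holds on the linear span and hence on its closure. A weak limit $x$ of a subsequence would lie in this closure and satisfy $\langle t_k,x\rangle=1$ for all $k$, which is impossible. □

For a bounded sequence $z=(z_n)$ and $a\in\mathbb R^r$, put

$$[a]_z=\limsup_{n_1\to\infty,\ n_1<\dots<n_r}\Big\|\sum_{i=1}^ra_iz_{n_i}\Big\|.\tag{5}$$

This is a seminorm on $\mathbb R^r$, bounded by $|a|_1\sup\|z_n\|$.

**Theorem 1** (Brunel and Sucheston [13])**.** *Every bounded sequence has a subsequence $z$ for which the upper limit in (5) is a limit, for all $r$ and all $a\in\mathbb R^r$.*

We also use the finite Ramsey theorem. Given integers $r$, $c$ and $L$, there is $n$ such that every colouring of the $r$-element subsets of $\{1,\dots,n\}$ with $c$ colours is constant on the $r$-element subsets of some set with $L$ elements.

## 3. A Weak Compactness Theorem

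We show in two stages that an $\omega$-monotone bifunction on a bounded closed convex set which is not weakly compact produces an $\omega$-obstruction. The first stage gives an asymptotic form of (2).

**Proposition 1.** *Let $D\subset X$ be bounded, closed, convex and not weakly compact, and let $F$ be an $\omega$-monotone bifunction on $D$. Then there are $C_0>0$ and a summing sequence $y=(y_m)$ with $\|y_m\|\le1$ such that*

$$\omega([b]_y)\le C_0W(b)\quad\text{for all } b=(b_1,\dots,b_r)\in\Sigma\text{ with nonzero entries.}\tag{6}$$

**Proof.** The argument has five steps.

*Step (i). Reduction to a bounded bifunction.* The function $v\mapsto\sup_{u\in D}F(u,v)$ is lower semicontinuous. It is finite on $D$ because $F(u,v)\le-F(v,u)$. By Baire's theorem it is bounded above on a nonempty relatively open subset of $D$, and hence on $w+\tau(D-w)$ for some $w\in D$ and $\tau\in(0,1)$. Replacing $D$ by this set, we may assume that $F\le M$ on $D\times D$, with $M>0$.

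By the Eberlein–Šmulian theorem, Lemma 3 and Theorem 1, $D$ contains a summing sequence $z$ for which (5) is always a limit. Let $B=\sup\|z_n\|$.

*Step (ii). Finite-dimensional problems.* We claim that, for every $n$ and every finite set $\Gamma\subset\mathbb R^n$, there are probability vectors $\mu(\gamma)\in\mathbb R^n$, $\gamma\in\Gamma$, such that

$$3\,\omega\big(\tfrac13[\mu(\gamma)-\mu(\gamma')]_z\big)\le(\gamma-\gamma')\cdot(\mu(\gamma)-\mu(\gamma')),\tag{7}$$

$$\gamma\cdot\mu(\gamma)\ge\max_i\gamma_i-2M.\tag{8}$$

Fix $m$ and let $\Delta=\operatorname{conv}\{z_{m+1},\dots,z_{m+n}\}$. For each $\gamma$ choose $g\in X^*$ with $\langle g,z_{m+i}\rangle=\gamma_i$. Lemma 1 gives $u=\sum_i\mu_i^m(\gamma)z_{m+i}\in\Delta$ with

$$F(v,u)\le\langle g,u-v\rangle\qquad\forall\,v\in\Delta .$$

Let $g'$, $u'$ correspond to $\gamma'$, and put $v=\frac23u+\frac13u'$, $v'=\frac13u+\frac23u'$. By (3),

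$$F(v,v')\ge-F(v,u)\ge\tfrac13\langle g,u'-u\rangle,\qquad F(v',v)\ge-F(v',u')\ge\tfrac13\langle g',u-u'\rangle .$$

Adding these gives $3\omega(\frac13\|u-u'\|)\le\langle g-g',u-u'\rangle$. Similarly, with $w=\frac12(u+z_{m+i})$,

$$M\ge F(w,z_{m+i})\ge-F(w,u)\ge\tfrac12\langle g,z_{m+i}-u\rangle .$$

Letting $m\to\infty$ along a subsequence on which all the $\mu^m(\gamma)$ converge proves the claim.

*Step (iii). Stabilization.* Fix $N\ge2$ and put $\lambda=4M$. Let $\sigma_i=-1$ for $i\le N$ and $\sigma_i=1$ for $i>N$. For $\mathbf k=(k_1<\dots<k_{2N})$ in $\{1,\dots,n\}$, define

$$\gamma_{\mathbf k}=\frac\lambda N\sum_{i=1}^{2N}\sigma_i\mathbf 1_{[1,k_i]},\qquad\mu_{\mathbf k}=\mu(\gamma_{\mathbf k}),\qquad U_{\mathbf k}(l)=h_l(\mu_{\mathbf k}).$$

Each $U_{\mathbf k}$ is nondecreasing with values in $[0,1]$. Partition $[0,1]$ into $N$ intervals of length $1/N$, and colour $\mathbf k$ by the list of the intervals containing $U_{\mathbf k}(k_1),\dots,U_{\mathbf k}(k_{2N})$. For $n$ large, depending only on $N$, the colour is constant on the subsets of some set $\Lambda=\{l_1<\dots<l_{4N-2}\}$.

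Let $\mathbf k^0=(l_1,\dots,l_{2N})$ and $p_i=U_{\mathbf k^0}(l_i)$. Then $p_1\le\dots\le p_{2N}$, and $|U_{\mathbf k}(k_i)-p_i|\le1/N$ for all $\mathbf k\subset\Lambda$. We claim that

$$p_{2N}-p_1\ge\tfrac12,\qquad\delta_N:=\tfrac1N+\max_i\,(p_{i+1}-p_i)\to0\quad\text{as }N\to\infty.\tag{9}$$

The coordinate of $\gamma_{\mathbf k^0}$ with index $l_{N+1}$ equals $\lambda$. So (8) gives $\frac1N\sum\sigma_ip_i\ge\frac12$, which implies the first assertion.

For the second, apply (7) to $\mathbf k^0$ and $\mathbf k^1=(l_2,\dots,l_{2N+1})$. The entries of $\gamma_{\mathbf k^0}-\gamma_{\mathbf k^1}$ have absolute value at most $\lambda/N$, so the right side is at most $2\lambda/N$. On the other hand, (4) gives

$$[\mu_{\mathbf k^0}-\mu_{\mathbf k^1}]_z\ge\theta\,|U_{\mathbf k^0}(l_{i+1})-U_{\mathbf k^1}(l_{i+1})|\ge\theta\big(p_{i+1}-p_i-\tfrac1N\big).$$

This proves (9). Since $U_{\mathbf k}$ is nondecreasing, we also have

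$$|U_{\mathbf k}(l)-x|\le\delta_N\quad\text{if }\ \mathbf k\subset\Lambda,\ \ k_i\le l\le k_{i+1},\ \ p_i\le x\le p_{i+1}.\tag{10}$$

*Step (iv). Block averages.* Split $\mathbb N$ into successive intervals $I_m$ with $m$ elements, and let $y_m$ be the average of the $z_l$, $l\in I_m$. The sequence $y$ is summing. Suppose that $P_1,\dots,P_r$ are successive intervals partitioning $\{1,\dots,n\}$, that $a\in\mathbb R^n$, and that $b_i=\sum_{l\in P_i}a_l$. Then

$$[b]_y\le[a]_z.\tag{11}$$

Indeed, let $n<m_1<\dots<m_r$, and choose integers $s_i$ with $s_i+\{1,\dots,n\}\subset I_{m_i}$. The vector $\sum_i\sum_{l\in P_i}a_lz_{s_i+l}$ has increasing indices. Its norm is therefore at most $[a]_z+o(1)$ as $m_1\to\infty$, uniformly in all choices. Its average over all possible $(s_1,\dots,s_r)$ differs from $\sum b_iy_{m_i}$ by at most $2Bn|a|_1/m_1$ in norm. This gives (11).

*Step (v). Reproducing a prescribed profile.* Fix $b=(b_1,\dots,b_r)\in\Sigma$ with nonzero entries, and set

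$$H(x)=\tfrac18H_b(4x),\qquad T(x)=x+H(x),\qquad e(x)=2x-T(x)-T^{-1}(x).$$

The map $T$ has slopes in $[\frac12,\frac32]$ and is the identity outside $[0,\frac14]$. Differentiation shows that

$$E(x)=\int_x^{T(x)}\big(T^{-1}(\xi)-x\big)\,d\xi$$

is a primitive of $e$. Since $|T^{-1}(\xi)-x|\le2|\xi-T(x)|$, we have $|E|\le H^2$. By Lemma 2, $\int|E|\le W(b)/128$.

Let $\kappa$ be the symmetric tent-shaped probability density on $[p_1,p_1+\frac14]$, so that $|\kappa'|\le64$. Integration by parts gives $|\int e(p-s)\kappa(s)\,ds|\le\frac12W(b)$ for every $p\in\mathbb R$. Hence there is $s\in[p_1,p_1+\frac14]$ with

$$\frac1N\sum_{i=1}^{2N}\sigma_i\,e(p_i-s)\le W(b).\tag{12}$$

Put $S(x)=x+H(x-s)$. By (9), $S$ is an increasing bijection of $[p_1,p_{2N}]$. Merge the two nondecreasing lists $(p_i)_{1<i<2N}$ and $(S^{-1}p_i)_{1<i<2N}$ into a list $x_2\le\dots\le x_{4N-3}$, keeping the order within each list. Set $x_1=p_1$ and $x_{4N-2}=p_{2N}$.

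Define $\mathbf k,\mathbf k'\subset\Lambda$ as follows. Put $k_1=k_1'=l_1$ and $k_{2N}=k'_{2N}=l_{4N-2}$. For $1<i<2N$, put $k_i=l_j$ if $p_i$ occupies position $j$ in the merged list, and $k_i'=l_j$ if $S^{-1}p_i$ occupies position $j$. By (10), for every $j$,

$$|U_{\mathbf k}(l_j)-x_j|\le\delta_N,\qquad|U_{\mathbf k'}(l_j)-S(x_j)|\le\delta_N .$$

Thus $a=\mu_{\mathbf k'}-\mu_{\mathbf k}$ satisfies

$$|h_{l_j}(a)-H(x_j-s)|\le2\delta_N\qquad\forall\,j.\tag{13}$$

In particular, $h_{k_i'}(a)-h_{k_i}(a)$ differs by at most $4\delta_N$ from $(p_i-S^{-1}p_i)-(Sp_i-p_i)=e(p_i-s)$. With (12), this gives

$$(\gamma_{\mathbf k'}-\gamma_{\mathbf k})\cdot a=\frac\lambda N\sum_i\sigma_i\big(h_{k_i'}(a)-h_{k_i}(a)\big)\le\lambda W(b)+8\lambda\delta_N.\tag{14}$$

Next we bound $[a]_z$ from below. The points $\xi_i=\frac14(|b_1|+\dots+|b_i|)$ increase strictly, and $H(\xi_i)=\frac18h_i(b)$. For large $N$, we can choose $j_1<\dots<j_{r-1}$ with $|x_{j_i}-s-\xi_i|\le\delta_N$. Cut $\{1,\dots,n\}$ after $l_{j_1},\dots,l_{j_{r-1}}$, and let $b'\in\mathbb R^r$ be the vector of the block sums of $a$. By (13), each partial sum of $b'$ differs from that of $b/8$ by at most $3\delta_N$. So $|b'-b/8|_1\le6r\delta_N$, and (11) yields

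$$[a]_z\ge[b']_y\ge\tfrac18[b]_y-6rB\delta_N.\tag{15}$$

Insert (14) and (15) into (7) and let $N\to\infty$. We obtain $3\omega([b]_y/24)\le4M\,W(b)$. Dividing $y$ by $24\max\{1,B\}$ completes the proof. □

The second stage removes the limit from (6). The term $|a|_2^2$ in $Q$ serves to control the first coordinates.

**Proposition 2.** *If a summing sequence $y$ with $\|y_m\|\le1$ satisfies (6), then a positive multiple of one of its subsequences is an $\omega$-obstruction.*

**Proof.** Let $\theta$ be the constant of $y$ in Definition 2(b); necessarily $\theta\le1$. Taking $b=(\tau,-\tau)$ in (6) and using (4), we get

$$\omega(\theta\tau)\le C_0\tau^3\qquad(0<\tau\le\tfrac12).\tag{16}$$

For $k\ge1$, choose $\varepsilon_k>0$ such that $1/(2\varepsilon_k)$ is an integer and $8C_0\varepsilon_k\le\omega(\frac1{4k})$. Only finitely many vectors $b\in\Sigma$ have all their entries among the nonzero integer multiples of $\varepsilon_k$. Choose $m_1<m_2<\cdots$ so that, for these vectors,

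$$\Big\|\sum b_iy_{n_i}\Big\|\le[b]_y+\frac1{4k}\quad\text{whenever }m_k\le n_1<n_2<\cdots.\tag{17}$$

Put $w_k=y_{m_k}$. Let $a\in\Sigma$ and suppose that $t=\|\sum a_nw_n\|>0$. Then $t\le1$, and $k=\lceil1/t\rceil$ satisfies $1/t\le k\le2/t$. We prove that

$$\omega(\theta t/4)\le8C_0\,Q(a).\tag{18}$$

Define $a'\in\Sigma$ by $a'_n=0$ for $n<k$, $a'_k=h_k(a)$, and $a'_n=a_n$ for $n>k$. Lemma 2 gives $W(a')\le4W(a)$. Moreover, $|a-a'|_1\le2\sqrt k\,|a|_2$.

If $|a-a'|_1\ge t/2$, then $|a|_2^2\ge t^3/32$, and (18) follows from (16).

Otherwise $\|\sum a'_nw_n\|\ge t/2$, and we round $a'$. Write $\varepsilon=\varepsilon_k$ and $h'_n=h_n(a')$, and let $s_n^\pm\in[0,\frac12]$ be the partial sums of the positive and negative parts of $a'$. For $\vartheta\in[0,1)$ put $\rho(x)=\varepsilon\lfloor x/\varepsilon+\vartheta\rfloor$. Then $\rho(0)=0$, $\rho(\frac12)=\frac12$, $|\rho(x)-x|\le\varepsilon$ and $\int_0^1\rho(x)\,d\vartheta=x$.

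Let $a^\vartheta$ be the sequence with partial sums $\rho(s_n^+)-\rho(s_n^-)$. It belongs to $\Sigma$, it vanishes for $n<k$, and $\int_0^1a^\vartheta\,d\vartheta=a'$. By convexity of the norm, $\|\sum a_n^\vartheta w_n\|\ge t/2$ for some $\vartheta$, which we now fix. Let $b$ be $a^\vartheta$ with its zero entries deleted. By (17), $[b]_y\ge t/4$.

Put $R_n=\rho(s_n^+)+\rho(s_n^-)-s_n^+-s_n^-$. At most one of $s_n^+$, $s_n^-$ changes at each step, so $|a_n^\vartheta|=|a'_n|+R_n-R_{n-1}$. We also have

$$|R_n|\le2\varepsilon,\qquad h_n(a^\vartheta)^2\le(h_n')^2+2\varepsilon,\qquad\sum_n\big|(h'_{n+1})^2-(h'_n)^2\big|\le1 .$$

Summation by parts gives

$$W(b)\le W(a')+\sum_n(R_n-R_{n-1})(h'_n)^2+2\varepsilon\le W(a')+4\varepsilon .$$

By (6) and the choice of $\varepsilon_k$, it follows that $\omega(t/4)\le C_0W(a')+\frac12\omega(t/4)$. This proves (18). Hence $(\theta w_n/4)$, which is escaping by Lemma 3, is an $\omega$-obstruction. □

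Propositions 1 and 2 together give the result of this section.

**Theorem 2.** *If $(X,\omega)$ is admissible, then every bounded closed convex subset of $X$ which carries an $\omega$-monotone bifunction is weakly compact.*

## 4. An Elliptic Variational–Hemivariational Inequality

We now turn to inequality (1). Put

$$G(u,v)=\langle Au,v-u\rangle+\varphi(u,v)-\varphi(u,u)+j^0(u,u;v-u)\qquad(u,v\in K).$$

Our assumptions on the data are the following.

$$K\subset X\text{ is nonempty and convex, and }A:K\to X^*.\tag{19}$$

$$\begin{cases}\varphi:K\times K\to\mathbb R,\text{ and each }\varphi(\eta,\cdot),\text{ extended by }+\infty\text{ outside }K,\\ \text{is convex and lower semicontinuous on }X.\end{cases}\tag{20}$$

$$j:K\times X\to\mathbb R,\text{ and each }j(\zeta,\cdot)\text{ is locally Lipschitz.}\tag{21}$$

$$\limsup_{t\downarrow0}G(u+t(v-u),v)\le G(u,v)\qquad\forall\,u,v\in K.\tag{22}$$

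Under (19)–(21), $G$ is a bifunction on $K$. For closed $K$, assumption (20) is ordinary convexity and lower semicontinuity on $K$. Monotonicity and $\omega$-monotonicity of $G$ replace the conditions $m_A=\alpha$ and $m_A>\alpha$ of [3]; see Section 6.

We first construct the counterexample.

**Proposition 3.** *If $(X,\omega)$ is not admissible, there are a nonempty bounded closed convex set $K\subset X$ and a bounded, norm continuous, $\omega$-monotone operator $A:K\to X^*$ for which the problem*

$$u\in K,\qquad\langle Au,v-u\rangle\ge0\quad\forall\,v\in K\tag{23}$$

*has no solution.*

**Proof.** By Lemma 3 there is a summing $\omega$-obstruction $(z_n)$. After dividing it by $2$, we have $\omega(\|\sum a_nz_n\|)\le CQ(a)$ for all finitely supported $a$ with $\sum a_n=0$ and $|a|_1\le2$. By continuity, this extends to differences of arbitrary probability sequences. Let

$$K=\Big\{\sum\mu_nz_n:\ \mu_n\ge0,\ \sum\mu_n=1\Big\}.$$

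The coefficients of $u\in K$ are $\mu_n=\langle t_{n-1}-t_n,u\rangle$. Suppose that $u^m\in K$ and $u^m\to u$. The coefficients of $u^m$ converge termwise to nonnegative numbers $\mu_n$, and Lemma 3 gives $\sum\mu_n=\langle t_0,u\rangle-\lim_k\langle t_k,u\rangle=1$. By Scheffé's lemma, they converge in $\ell^1$. Thus $K$ is closed and $u\mapsto\mu$ is continuous from $K$ to $\ell^1$.

For $u\in K$, put $\Phi_n=1+h_n(\mu)$ and

$$A_0u=-t_0-\sum_{k\ge1}(\Phi_k^2-\Phi_{k-1}^2)\,t_k .$$

The operator $A_0$ is bounded and norm continuous, and $\langle A_0u,z_n\rangle=-\Phi_{n-1}^2$.

Let $v\in K$ have coefficients $\nu$. Put $a=\mu-\nu$, $h_n=h_n(a)$ and $\Psi_n=2+h_n(\mu)+h_n(\nu)$. Using $-2h_{n-1}a_n=a_n^2-(h_n^2-h_{n-1}^2)$ and summation by parts, we find

$$\langle A_0u-A_0v,u-v\rangle=-\sum_n\Psi_{n-1}h_{n-1}a_n=\frac12\sum_n\Psi_{n-1}a_n^2+\frac12\sum_n(\mu_n+\nu_n)h_n^2\ge\frac12Q(a).$$

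Hence $A=2CA_0$ is $\omega$-monotone. Finally, for every $u\in K$,

$$\lim_{m\to\infty}\langle A_0u,z_m-u\rangle=\sum_n\mu_n(\Phi_{n-1}^2-4)<0,$$

since $\Phi_{n-1}\le2-\mu_n$. So $u$ does not solve (23). □

We can now prove the main theorem.

**Theorem 3.** *For a real Banach space $X$ and a modulus $\omega$, the following statements are equivalent.*

(a) *The pair $(X,\omega)$ is admissible.*

(b) *Whenever (19)–(22) hold, $K$ is bounded, $A$ is $\omega$-monotone and $G$ is monotone, the solution set of (1) is nonempty, convex and weakly compact for every $f\in X^*$.*

(c) *Whenever (19)–(22) hold and $G$ is $\omega$-monotone, inequality (1) has a unique solution for every $f\in X^*$, and this solution depends uniformly continuously on $f$.*

(d) *Problem (23) has a solution for every nonempty bounded closed convex set $K$ and every bounded, norm continuous, $\omega$-monotone operator $A:K\to X^*$.*

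*In case* (c)*, the solutions $u,u'$ corresponding to $f,f'$ satisfy*

$$\omega(\|u-u'\|)\le\|f-f'\|\,\|u-u'\|.\tag{24}$$

**Proof.** Each of (b) and (c) implies (d), and (d) implies (a) by Proposition 3. Assume (a), and put $F(u,v)=G(u,v)-\langle f,v-u\rangle$.

We begin with Minty's argument. If $F$ is monotone, $K'\subset K$ is convex and $u\in K'$, then

$$F(v,u)\le0\ \ \forall\,v\in K'\quad\Longleftrightarrow\quad F(u,v)\ge0\ \ \forall\,v\in K'.\tag{25}$$

The implication from right to left is monotonicity. Conversely, for $u_t=u+t(v-u)$ with $0<t<1$,

$$0\le(1-t)F(u_t,u)+tF(u_t,v)\le tF(u_t,v),$$

and (22) gives $F(u,v)\ge0$.

*Proof of* (b). For $v\in K$, the set $C_v=\{u\in K:F(v,u)\le0\}$ is nonempty, bounded, closed and convex. It carries the $\omega$-monotone bifunction $(u,w)\mapsto\langle Au,w-u\rangle$, so it is weakly compact by Theorem 2. By Lemma 1, the sets $C_v$ have the finite intersection property. Their intersection is therefore nonempty, convex and weakly compact, and by (25) it is the solution set.

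*Proof of* (c). Let $v_0,\dots,v_n\in K$ be equally spaced points on a segment, with step at least $\varepsilon$. By (3),

$$F(v_i,v_{i+1})\ge-F(v_i,v_{i-1})\ge F(v_{i-1},v_i)+\omega(\varepsilon)\qquad(0<i<n).$$

Therefore

$$F(v_{n-1},v_n)\ge F(v_0,v_1)+(n-1)\,\omega(\varepsilon).\tag{26}$$

Fix $v_0\in K$, and choose $c\ge0$ such that $F(v_0,v)\ge-c$ for all $v\in K$ with $\|v-v_0\|\le2$. Put $R=3+c/\omega(1)$ and $K'=\{v\in K:\|v-v_0\|\le R\}$. The sets $\{u\in K':F(v,u)\le0\}$, $v\in K'$, are bounded, closed and convex. They are weakly compact by Theorem 2, applied to $F$. By Lemma 1 they have a common point $u$.

If $\|u-v_0\|=R$, then (26) with $v_n=u$, $n=\lfloor R\rfloor$ and $\varepsilon=1$ gives

$$0\ge F(v_{n-1},u)\ge-c+(n-1)\omega(1)>0,$$

which is impossible. Hence $\|u-v_0\|<R$. By (25), $F(u,\cdot)\ge0$ on $K'$. Convexity extends this inequality to $K$, so $u$ solves (1).

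Adding the inequalities for two solutions $u,u'$ gives (24), and hence uniqueness. Finally, suppose that $\|u-u'\|\ge\varepsilon>0$. Divide the segment from $u$ to $u'$ into $n=\lfloor\|u-u'\|/\varepsilon\rfloor$ equal parts. Inequality (26) for $G$, together with the $\omega$-monotonicity of $G$, yields

$$n\,\omega(\varepsilon)\le-G(u,v_1)-G(u',v_{n-1})\le\tfrac1n\langle f-f',u-u'\rangle\le2\varepsilon\|f-f'\| .$$

Thus $\|f-f'\|<\omega(\varepsilon)/(2\varepsilon)$ implies $\|u-u'\|<\varepsilon$. □

**Remark 1.** Weak compactness is a conclusion of our argument. In particular, if $(X,\omega)$ is admissible and an $\omega$-monotone operator is defined on a ball, Theorem 2 shows that $X$ is reflexive. In nonreflexive spaces, the positive part of Theorem 3 therefore concerns constraint sets with empty interior, as in Example 1 below.

## 5. Admissible Pairs

We evaluate the criterion by means of the quantities

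$$\beta_N(z)=\sup_{n_1<\dots<n_{2N}}\Big\|\sum_{i=1}^{2N}(-1)^iz_{n_i}\Big\|,\qquad\beta_0(z)=0 .$$

An exponent $q>0$ is called admissible for $X$ if $(X,t^q)$ is admissible. Multiplying a modulus by a positive constant does not affect admissibility. Since the norms in (2) are bounded, an obstruction for $t^q$ is also one for every larger exponent.

**Theorem 4.** *Let $X$ be a real Banach space.*

(a) *An exponent $q>3$ is admissible if and only if no escaping sequence satisfies $\beta_N=O(N^{1-2/q})$.*

(b) *Every modulus is admissible if and only if no escaping sequence satisfies $\beta_N=o(N)$.*

(c) *Exponents $q<3$ impose no restriction on $X$.*

**Proof.** Suppose first that $X$ contains an $\omega$-obstruction $z$, which we may take to be summing. Let $y_m$ be its averages over successive blocks of length $2^m$. The sequence $y$ is summing, hence escaping.

The vector $\frac1{2N}\sum_{i=1}^{2N}(-1)^iy_{m_i}$ equals $\sum a_nz_n$, where $a\in\Sigma$, $|h_n(a)|\le1/(2N)$ and $|a|_2^2\le1/(4N^2)$. Hence

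$$\omega\Big(\frac{\beta_N(y)}{2N}\Big)\le\frac C{2N^2}.$$

This proves the "if" parts of (a) and (b). For $0<\tau\le\frac12$, the coefficients of $\tau(y_m-y_{m+1})$ satisfy $Q(a)\le2\tau^3+o(1)$ as $m\to\infty$. By (4) we get $\omega(\theta\tau)\le2C\tau^3$, which proves (c).

For the remaining implications, let $z$ be escaping and let $a\in\Sigma$, $a\ne0$. For $s>0$, let $\nu_\pm(s)$ be the number of maximal intervals of integers on which $\pm h_n>s$, and put $\nu=\nu_++\nu_-$. We have

$$\sum_na_nz_n=\sum_nh_n(z_n-z_{n+1}),\qquad h_n=\int_0^\infty\big(\mathbf 1_{\{h_n>s\}}-\mathbf 1_{\{h_n<-s\}}\big)\,ds .$$

The sum over each maximal interval telescopes, so

$$\Big\|\sum a_nz_n\Big\|\le\int_0^\infty\big(\beta_{\nu_+(s)}(z)+\beta_{\nu_-(s)}(z)\big)\,ds.\tag{27}$$

For almost every $s$, the function $|H_a|$ takes the value $s$ exactly $2\nu(s)$ times. Writing $W=W(a)>0$ and using Lemma 2, we get

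$$\int_0^\infty\nu(s)\,ds\le\tfrac12,\qquad\int_0^\infty s^2\nu(s)\,ds\le W.\tag{28}$$

Suppose that $q>3$ and $\beta_N(z)=O(N^{1-2/q})$. As in the proof of Carlson's inequality, Hölder's inequality and (28) give

$$\int_0^\infty\nu^{1-2/q}\,ds\le\Big(\int_0^\infty(s^2+W)\,\nu\,ds\Big)^{1-2/q}\Big(\int_0^\infty(s^2+W)^{1-q/2}\,ds\Big)^{2/q}\le c_qW^{1/q}.$$

The last integral converges because $q>3$. By (27), $z$ is an obstruction for $t^q$. This completes (a).

Suppose finally that $\beta_N(z)=o(N)$. For each $\varepsilon>0$ there is $C_\varepsilon$ with $\beta_N\le\varepsilon N+C_\varepsilon$. Since $\nu(s)=0$ for $s\ge\max|h_n|$, inequalities (27), (28) and Lemma 2 give

$$\Big\|\sum a_nz_n\Big\|\le\varepsilon+2C_\varepsilon\big(3W(a)\big)^{1/3}.$$

Hence the nondecreasing function

$$\chi(t)=\inf\Big(\{1\}\cup\big\{W(a):a\in\Sigma,\ \big\|\textstyle\sum a_nz_n\big\|\ge t\big\}\Big)$$

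is positive for $t>0$. The modulus $\omega(t)=\int_0^t\chi$ satisfies $\omega(t)\le t\chi(t)$, so $z$ is an $\omega$-obstruction. This completes (b). □

**Corollary 1.** *If $X$ is weakly sequentially complete, statements* (b) *and* (c) *of Theorem 3 hold for every modulus.*

**Proof.** An escaping sequence in $X$ has no weakly Cauchy subsequence. By Rosenthal's theorem [19], it has a subsequence equivalent to the unit vector basis of $\ell^1$. Thus $\beta_N\ge cN$ for some $c>0$, and Theorem 4(b) applies. □

This covers reflexive spaces, $L^1$ and spaces of finite measures. It also covers closed subspaces of their finite products, such as $W^{1,1}(\Omega)$, $BV(\Omega)$ and $BD(\Omega)$.

**Example 1.** Let $X=L^1(0,1)$. For $q\ge2$, the operator $Au=|u|^{q-2}u$ on $K=\{u:|u|\le1\text{ a.e.}\}$ is $\omega$-monotone with $\omega(t)=2^{2-q}t^q$.

The set $K$ in Theorem 3 need not be relatively weakly compact. Let $K$ consist of all probability densities with finite entropy $\mathcal H(u)=\int u\log u$, and take $A=0$, $j=0$ and $\varphi(\eta,v)=2\mathcal H(\frac{\eta+v}2)$. Then (19)–(22) hold, and Pinsker's inequality shows that $G$ is $\omega$-monotone with $\omega(t)=t^2/2$.

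Finite thresholds occur in the James spaces $J_p$, $1<p<\infty$. The space $J_p$ consists of the real null sequences $x$ for which

$$\|x\|=\sup_{k_1<\dots<k_r}\Big(\sum_i|x(k_{i+1})-x(k_i)|^p\Big)^{1/p}<\infty .$$

Its unit vector basis is shrinking (see [20, Section 3.4] for $p=2$; the proof is the same for all $p$). Hence a bounded sequence which converges coordinatewise to an element of $J_p$ converges weakly.

**Corollary 2.** *The equivalent statements of Theorem 3 hold for $X=J_p$ and $\omega(t)=t^q$ if and only if*

$$q<q_p:=\max\Big\{3,\frac{2p}{p-1}\Big\}.$$

**Proof.** The sequence $z_n=\mathbf 1_{[1,n]}$ is escaping, and $\beta_N(z)\le(2N)^{1/p}$. If $p<3$ and $q\ge q_p$, then $q>3$ and $1/p\le1-2/q$. So $q$ is not admissible, by Theorem 4(a).

Let $p\ge3$ and $a\in\Sigma$. The $k$th coordinate of $\sum a_nz_n$ is $-h_{k-1}$. The inequality $|s-t|^3\le4|s^3-t^3|$ and Lemma 2 give

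$$\Big\|\sum a_nz_n\Big\|^3\le4\sum_n|h_n^3-h_{n-1}^3|=12\int H_a^2\le24W(a).$$

So no $q\ge3$ is admissible.

By Theorem 4(c) and the monotonicity in $q$ noted above, it remains to prove admissibility for $3<q<q_p$. Let $(w_n)$ be escaping. A subsequence converges coordinatewise to some $x$ of finite $p$-variation, so $x(k)$ has a limit $c$. We have $c\ne0$, since otherwise this subsequence would converge weakly.

Given $N$ and $\varepsilon>0$, choose alternately $k_1,n_1,k_2,n_2,\dots,k_{2N},n_{2N}$, with both lists increasing, so that

$$|w_{n_i}(k_l)-c|<\varepsilon\ \ (l\le i),\qquad|w_{n_i}(k_l)|<\varepsilon\ \ (l>i).$$

At $k_1,\dots,k_{2N}$, the sum $\sum_i(-1)^iw_{n_i}$ takes alternately the values $0$ and $c$, up to an error $2N\varepsilon$. Letting $\varepsilon\to0$ gives $\beta_N(w)\ge|c|(2N-1)^{1/p}$. Since $1/p>1-2/q$, Theorem 4(a) shows that $q$ is admissible. □

## 6. The Quadratic Modulus and a History-Dependent Inequality

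We now check that Theorem 3 contains the existence and uniqueness results of [3]. Let $K\subset X$ be nonempty, closed and convex, and let $Y,Z$ be normed spaces. Assume that:

- $A:K\to X^*$ is hemicontinuous and $\omega$-monotone with $\omega(t)=m_At^2$, $m_A>0$;
- $\varphi:Y\times K\to\mathbb R$ is convex and lower semicontinuous in its second argument;
- $j:Z\times X\to\mathbb R$ is locally Lipschitz in its second argument.

Assume also that there are $\alpha_\varphi,\alpha_j^1,\alpha_j^2\ge0$ such that, for all $\eta_i\in Y$, $\zeta_i\in Z$ and $v_i\in K$,

$$\varphi(\eta_1,v_2)-\varphi(\eta_1,v_1)+\varphi(\eta_2,v_1)-\varphi(\eta_2,v_2)\le\alpha_\varphi\|\eta_1-\eta_2\|\,\|v_1-v_2\|,\tag{29}$$

$$j^0(\zeta_1,v_1;v_2-v_1)+j^0(\zeta_2,v_2;v_1-v_2)\le\alpha_j^1\|v_1-v_2\|^2+\alpha_j^2\|\zeta_1-\zeta_2\|\,\|v_1-v_2\|.\tag{30}$$

Put $\alpha=\alpha_\varphi+\alpha_j^1+\alpha_j^2$. An operator $\mathcal S:C(\mathbb R_+;X)\to C(\mathbb R_+;Y)$ is *history-dependent* if, for each $T>0$, there is $L_T$ such that

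$$\|\mathcal Su(t)-\mathcal Sv(t)\|\le L_T\int_0^t\|u(s)-v(s)\|\,ds\qquad\text{for all }u,v\text{ and }t\le T .$$

When $Y=X$, such an operator has a unique fixed point [2, p. 41].

**Corollary 3.** *Under the assumptions of this section, the following statements hold.*

(a) *If $Y=Z=X$, $m_A\ge\alpha$ and $K$ is bounded, then (1) has a solution.*

(b) *If $Y=Z=X$ and $m_A>\alpha$, then (1) has a unique solution, which is Lipschitz continuous in $f$ with constant $(m_A-\alpha)^{-1}$.*

(c) *Let $m_A>\alpha_j^1$ and $f\in C(\mathbb R_+;X^*)$. Let $\mathcal S$ and $\mathcal R$ be history-dependent, with values in $C(\mathbb R_+;Y)$ and $C(\mathbb R_+;Z)$. Then there is a unique $u\in C(\mathbb R_+;X)$ with values in $K$ such that, for all $v\in K$ and $t\ge0$,*

$$\langle Au(t)-f(t),v-u(t)\rangle+\varphi(\mathcal Su(t),v)-\varphi(\mathcal Su(t),u(t))+j^0(\mathcal Ru(t),u(t);v-u(t))\ge0 .$$

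*It depends continuously on $f$, for uniform convergence on compact sets.*

**Proof.** Let $Y=Z=X$. By (29) and (30), $G(u,v)+G(v,u)\le-(m_A-\alpha)\|u-v\|^2$. To verify (22), put $w=v-u$ and $u_t=u+tw$, where $0<t\le\frac12$. Inequality (29) gives

$$\varphi(u_t,v)-\varphi(u_t,u_t)\le\varphi(u,v)-\varphi(u,u_t)+\alpha_\varphi t\|w\|^2 .$$

Inequality (30), applied to the pairs $(u_t,u_t)$ and $(u,u_{2t})$, gives

$$j^0(u_t,u_t;w)\le-j^0(u,u_{2t};-w)+\alpha t\|w\|^2\le j^0(u,u_{2t};w)+\alpha t\|w\|^2 .$$

Now (22) follows from the semicontinuity of $\varphi(u,\cdot)$ and $j^0(u,\cdot\,;w)$ and the hemicontinuity of $A$. Statements (a) and (b) then follow from Theorems 3 and 4(c).

For (c), freeze the first arguments of $\varphi$ and $j$ at $\eta\in Y$ and $\zeta\in Z$. Part (b), with $\alpha_\varphi=\alpha_j^2=0$, gives a unique solution $\mathcal U(\eta,\zeta,f)$. Adding the inequalities for two such solutions $\mathcal U_1,\mathcal U_2$ yields

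$$(m_A-\alpha_j^1)\|\mathcal U_1-\mathcal U_2\|\le\alpha_\varphi\|\eta_1-\eta_2\|+\alpha_j^2\|\zeta_1-\zeta_2\|+\|f_1-f_2\| .$$

Thus $u\mapsto\mathcal U(\mathcal Su(\cdot),\mathcal Ru(\cdot),f(\cdot))$ is a history-dependent operator on $C(\mathbb R_+;X)$. Its unique fixed point is the required solution. The same estimate and Gronwall's lemma give the continuous dependence on $f$. □

## 7. Conclusions

For each Banach space and each modulus, Theorem 3 gives a necessary and sufficient condition for the solvability of all the corresponding inequalities satisfying (19)–(22). It also shows that a single family of operators is decisive: if any such inequality in $X$ fails to have a solution, then so does one built from the operator of Proposition 3. Theorem 4 expresses the condition, for exponents $q>3$, through the growth of alternating sums.

Three questions remain open. First, the operator of Proposition 3 is defined only on $K$, and we do not know the exact criterion for operators required to be $\omega$-monotone on all of $X$. Second, the history-dependent result uses Lipschitz dependence on the parameters, and we have not extended it to other moduli. Third, our proof goes through Ramsey's theorem and gives no useful rate for Galerkin approximations.
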